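# A short convergence proof for inertial, corrected, primal-dual proximal splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valkonen's inertial, corrected, primal-dual proximal splitting reduces a duality gap at the last iterate at the rate $O(1/N)$, at the rate $O(1/N^2)$, or linearly, according to whether none, one, or both of the functions involved are strongly convex. We give a short proof of this result, for the same method and all of its parameter rules. A change of variables turns each corrected inertial step into an ordinary proximal step. One scalar identity, shared by all the rules, then determines the weight of the gap. No testing operators, gap unrolling, or primal-dual realignment are needed. As by-products, we obtain rates for the iterates and the unadjusted gap under strong convexity, and a partial gap estimate without it.

## 1 Introduction

Let $X$ and $Y$ be real Hilbert spaces, $K:X\to Y$ a bounded linear operator, and $G:X\to(-\infty,\infty]$ and $F^*:Y\to(-\infty,\infty]$ proper, lower semicontinuous, and (strongly) convex with factors $\gamma,\rho\ge0$. We consider the minimisation of $G+F\circ K$ in the saddle point form

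$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=G(x)+\langle Kx,y\rangle-F^*(y).\tag{1.1}$$

A point $u=(x,y)$ is compared with a saddle point $\hat u=(\hat x,\hat y)$ through the Lagrangian gap and its strong convexity adjusted version,

$$\mathcal G(u;\hat u):=\mathcal L(x,\hat y)-\mathcal L(\hat x,y),\qquad \mathcal G_{\gamma,\rho}(u;\hat u):=\mathcal G(u;\hat u)-\frac\gamma2\|x-\hat x\|^2-\frac\rho2\|y-\hat y\|^2.$$

The primal-dual proximal splitting (PDPS) of Chambolle and Pock [2] solves (1.1) by iterating

$$x^{i+1}:=\operatorname{prox}_{\tau_iG}(x^i-\tau_iK^*y^i),\qquad y^{i+1}:=\operatorname{prox}_{\sigma_{i+1}F^*}\bigl(y^i+\sigma_{i+1}K[x^{i+1}+\omega_i(x^{i+1}-x^i)]\bigr).$$

Its classical gap estimates [2, 3] concern averages of the iterates. Valkonen [12] added inertia and a corrector to obtain the IC-PDPS. His main result [12, Theorems 4.5–4.8] bounds $\mathcal G_{\gamma,\rho}(u^N;\hat u)$ at the iterate $u^N$ itself. The rate is $O(1/N)$ if $\gamma=\rho=0$, it is $O(1/N^2)$ if one of the factors is positive, and it is linear if both are. For each strongly convex function, the squared distance of an auxiliary variable to the solution decays at the same rate.

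The proof in [12] builds on the preconditioned proximal point form of the PDPS [6] and passes through eight auxiliary results. These are an abstract estimate with testing operators (Theorem 2.3), a gap unrolling argument (Lemma 3.2), two growth estimates (Lemmas 3.4 and 3.5), two operator inequalities (Lemmas 4.1 and 4.2), a realignment of primal and dual sums (Lemma 4.3), and a summary of conditions (Lemma 4.4). Two sequences of testing parameters must then be found for each step length rule.

We know of no other proof of these theorems. Luo [8] reviews the original argument, introduces combined parameters that we also use, and gives a Lyapunov analysis of the continuous-time limit. Non-ergodic rates are proved in [7, 9, 10, 11] for related methods with their own parameter rules. *Our aim is to derive all four theorems from two short lemmas, using function values only.*

The idea is easiest to see when $K=0$ and $\gamma=0$. An inertial proximal step then reads $x^+=\operatorname{prox}_{\tau G}((1-\lambda)x+\lambda\zeta)$, where $\zeta$ is an auxiliary point and $\lambda\in(0,1]$. If we write $x^+=(1-\lambda)x+\lambda\zeta^+$, this becomes

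$$\zeta^+=\operatorname{prox}_{(\tau/\lambda)\widetilde G}(\zeta)\quad\text{for}\quad\widetilde G(\xi):=\lambda^{-1}G((1-\lambda)x+\lambda\xi).$$

The usual estimate for a proximal step bounds $\widetilde G(\zeta^+)-\widetilde G(\hat x)$ from above. By convexity,

$$\widetilde G(\zeta^+)-\widetilde G(\hat x)\ge\lambda^{-1}[G(x^+)-G(\hat x)]-(\lambda^{-1}-1)[G(x)-G(\hat x)].$$

The usual estimate therefore already compares consecutive function values, and no sum is left to unroll. This is the *contracted objective* of Doikov and Nesterov [4]. The comparison point $(1-\lambda)x+\lambda\hat x$ is also familiar from the analysis of FISTA, for example in [1].

We add two observations. First, the corrector is exactly what makes this substitution work for arbitrary $K$, $\gamma$, and $\rho$: the auxiliary variables of the IC-PDPS take ordinary PDPS steps on contracted functions. The terms involving $K$ thus cancel as they do in [3, 6]. Second, all the parameter rules of [12] satisfy one identity, which makes the weight of the gap essentially a multiple of the sum of the ergodic weights of the PDPS. This replaces the search for testing parameters and most of the growth analysis. The energy that we arrive at is implicit in [12], and similar ones appear in [8, 9].

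We treat a single corrected step in Section 2, and prove the main result, Theorem 3.3, in Section 3. Section 4 contains two consequences that go beyond [12].

**Notation.** We let $\mathbb N=\{0,1,\dots\}$ and $0\cdot\infty=0$. A function $\Phi$ is (strongly) convex with factor $m\ge0$ if $\Phi-\frac m2\|\cdot\|^2$ is convex. We use one standard fact about such functions, assumed proper and lower semicontinuous: any minimiser $\xi^*$ satisfies

$$\Phi(\xi^*)+\frac m2\|\xi^*-\xi\|^2\le\Phi(\xi)\quad\text{for all }\xi,\tag{1.2}$$

and a unique minimiser exists if $m>0$.

## 2 Corrected proximal steps

Let $J:X\to(-\infty,\infty]$ be proper, lower semicontinuous, and (strongly) convex with factor $\gamma\ge0$. Given $\tau>0$ and $\lambda\in(0,1]$, the *corrected step* with *slope* $v\in X$ maps $(x,\zeta)\in X\times X$ to $(x^+,\zeta^+)$, where

$$\left\{\begin{aligned}\bar x&:=(1-\lambda)x+\lambda\zeta,\\ x^+&:=\operatorname*{arg\,min}_{w\in X}\ J(w)+\langle v,w\rangle+\frac1{2\tau}\|w-\bar x\|^2+\frac\gamma2(\lambda^{-1}-1)\|w-x\|^2,\\ \zeta^+&:=x+\lambda^{-1}(x^+-x).\end{aligned}\right.\tag{2.1}$$

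**Lemma 2.1.** *For any $\hat x\in\operatorname{dom}J$ and $\hat v\in X$, let*

$$D(w):=J(w)-J(\hat x)+\langle\hat v,w-\hat x\rangle-\frac\gamma2\|w-\hat x\|^2.$$

*Then the step (2.1) satisfies*

$$\begin{aligned}\lambda^{-1}D(x^+)+\Bigl(\frac\lambda{2\tau}+\gamma\Bigr)\|\zeta^+-\hat x\|^2&+\frac\lambda{2\tau}\|\zeta^+-\zeta\|^2+\langle v-\hat v,\zeta^+-\hat x\rangle\\&\le(\lambda^{-1}-1)D(x)+\frac\lambda{2\tau}\|\zeta-\hat x\|^2.\end{aligned}\tag{2.2}$$

*Proof.* Substitute $w=(1-\lambda)x+\lambda\xi$ in (2.1). Then $w-\bar x=\lambda(\xi-\zeta)$ and

$$\|w-\hat x\|^2+(\lambda^{-1}-1)\|w-x\|^2=(1-\lambda)\|x-\hat x\|^2+\lambda\|\xi-\hat x\|^2.$$

Dividing the objective by $\lambda$ and dropping constants, we see that $\zeta^+$ minimises

$$\Phi(\xi):=\lambda^{-1}D((1-\lambda)x+\lambda\xi)+\frac\gamma2\|\xi-\hat x\|^2+\frac\lambda{2\tau}\|\xi-\zeta\|^2+\langle v-\hat v,\xi-\hat x\rangle.$$

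Since $D$ is convex, $\Phi$ is strongly convex with factor $m=\gamma+\lambda/\tau$. The left-hand side of (2.2) equals $\Phi(\zeta^+)+\frac m2\|\zeta^+-\hat x\|^2$, which is at most $\Phi(\hat x)$ by (1.2). Since $D$ is convex and $D(\hat x)=0$, the value $\Phi(\hat x)$ is at most the right-hand side. ∎

## 3 The inertial, corrected primal-dual method

### 3.1 Algorithm formulation

Take parameters $\tau_i,\sigma_{i+1},\omega_i>0$ and $\lambda_i\in(0,1]$ for $i\in\mathbb N$. The IC-PDPS updates the iterates $u^i=(x^i,y^i)$ and the auxiliary variables $z^i=(\zeta^i,\eta^i)$ by two corrected steps:

1. Obtain $(x^{i+1},\zeta^{i+1})$ from $(x^i,\zeta^i)$ by (2.1), using $(G,\gamma,\tau_i,\lambda_i)$ for $(J,\gamma,\tau,\lambda)$, and the slope $K^*\eta^i$.
2. Obtain $(y^{i+1},\eta^{i+1})$ from $(y^i,\eta^i)$ by (2.1), using $(F^*,\rho,\sigma_{i+1},\lambda_{i+1})$, and the slope $-K[\zeta^{i+1}+\omega_i(\zeta^{i+1}-\zeta^i)]$.

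We allow arbitrary initial points $u^0,z^0\in X\times Y$.

**Remark 3.1.** With $z^0=u^0$, this is [12, Algorithm 4.1]. There $\zeta^i$ and $\eta^i$ are also called $\tilde x^i$ and $\tilde y^i$, and the dual inertial parameter $\mu_i$ equals $\lambda_i$ in all four theorems. Indeed, completing the square in (2.1) gives the explicit update

$$x^+=\operatorname{prox}_{\tilde\tau J}\Bigl(\frac{\bar x+\gamma\tau(\lambda^{-1}-1)x}{1+\gamma\tau(\lambda^{-1}-1)}-\tilde\tau v\Bigr)\quad\text{for}\quad\tilde\tau:=\frac{\tau}{1+\gamma\tau(\lambda^{-1}-1)}.$$

The listing in [12] prints $\sigma_{i+1}$ in front of $K$ in the dual update, where the derivation in [12, Section 4.1] gives $\tilde\sigma_{i+1}$. We follow the derivation, since that is the method analysed there. The two coefficients coincide when $\rho=0$.

### 3.2 Basic estimate

Our weights are read off directly from the parameters of the method:

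$$a_0:=1,\quad a_{i+1}:=\frac{a_i}{\omega_i},\qquad p_i:=\frac{a_i\lambda_i}{\tau_i},\qquad q_{i+1}:=\frac{a_{i+1}\lambda_{i+1}}{\sigma_{i+1}},\qquad s_i:=a_i(\lambda_i^{-1}-1).\tag{3.1}$$

For $\hat u\in\operatorname{dom}G\times\operatorname{dom}F^*$, the gap splits as $\mathcal G_{\gamma,\rho}(u;\hat u)=g(x)+f(y)$, where

$$\begin{aligned}g(x)&:=G(x)-G(\hat x)+\langle K^*\hat y,x-\hat x\rangle-\tfrac\gamma2\|x-\hat x\|^2,\\ f(y)&:=F^*(y)-F^*(\hat y)-\langle K\hat x,y-\hat y\rangle-\tfrac\rho2\|y-\hat y\|^2.\end{aligned}$$

If $\hat u$ is a saddle point, then $g,f\ge0$ by (1.2). We define the energy

$$E_i:=s_ig(x^i)+s_{i+1}f(y^i)+B_i(z^i-\hat u),\quad\text{where}\quad B_i(\zeta,\eta):=\frac{p_i}2\|\zeta\|^2-a_i\langle K\zeta,\eta\rangle+\frac{q_{i+1}}2\|\eta\|^2.$$

It is finite for $i\ge1$, because (2.1) always produces $x^+\in\operatorname{dom}J$.

**Lemma 3.2.** *Suppose that, for some $\delta\in[0,1]$ and all $i\in\mathbb N$,*

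$$p_{i+1}\le p_i+2\gamma a_i,\qquad q_{i+2}\le q_{i+1}+2\rho a_{i+1},\qquad a_i^2\|K\|^2\le(1-\delta)^2p_iq_{i+1}.\tag{3.2}$$

*Then*

$$B_i(\zeta,\eta)\ge\frac\delta2\bigl(p_i\|\zeta\|^2+q_{i+1}\|\eta\|^2\bigr),\tag{3.3}$$

*and, for every $\hat u\in\operatorname{dom}G\times\operatorname{dom}F^*$,*

$$(s_i+a_i)g(x^{i+1})+(s_{i+1}+a_{i+1})f(y^{i+1})+B_{i+1}(z^{i+1}-\hat u)\le E_i.\tag{3.4}$$

*Proof.* Young's inequality and the last part of (3.2) give (3.3).

Write $(\zeta,\eta):=z^i-\hat u$ and $(\zeta_+,\eta_+):=z^{i+1}-\hat u$. We apply Lemma 2.1 to the primal step with $\hat v=K^*\hat y$, so that $D=g$, and to the dual step with $\hat v=-K\hat x$, so that $D=f$. Multiplying by $a_i$ and $a_{i+1}$, respectively, and using (3.2), we get

$$(s_i+a_i)g(x^{i+1})+\frac{p_{i+1}}2\|\zeta_+\|^2+\frac{p_i}2\|\zeta_+-\zeta\|^2+a_i\langle K\zeta_+,\eta\rangle\le s_ig(x^i)+\frac{p_i}2\|\zeta\|^2$$

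and

$$\begin{aligned}(s_{i+1}+a_{i+1})f(y^{i+1})&+\frac{q_{i+2}}2\|\eta_+\|^2+\frac{q_{i+1}}2\|\eta_+-\eta\|^2\\&-\langle a_{i+1}K\zeta_++a_iK(\zeta_+-\zeta),\eta_+\rangle\le s_{i+1}f(y^i)+\frac{q_{i+1}}2\|\eta\|^2.\end{aligned}$$

The terms involving $K$ add up to

$$a_i\langle K\zeta,\eta\rangle-a_{i+1}\langle K\zeta_+,\eta_+\rangle-a_i\langle K(\zeta_+-\zeta),\eta_+-\eta\rangle.$$

The sum of the two inequalities is therefore (3.4) with the extra term $B_i(z^{i+1}-z^i)\ge0$ on the left. ∎

### 3.3 Parameter rules and convergence rates

Each rule of [12] takes a parameter $\epsilon\in[0,1)$ and sets

$$\omega_i:=\frac{\lambda_{i+1}^{-1}-1}{\lambda_i^{-1}-\epsilon}.\tag{3.5}$$

The remaining parameters are as follows. With each rule we list a constant $L>0$ such that the step length condition of [12] reads $\|K\|<L$.

**Rule A** ($\gamma\ge0$, $\rho=0$). Take $\tau_0,\sigma_0>0$, $\lambda_0=1$, and $L^2:=1/(\tau_0\sigma_0)$. With $r_i:=\sqrt{\lambda_i^2+2\gamma\lambda_i\tau_i}$, update

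$$\lambda_{i+1}:=\frac{r_i}{1-\epsilon\lambda_i+r_i},\qquad\tau_{i+1}:=\frac{\tau_i\lambda_{i+1}\omega_i}{\lambda_i},\qquad\sigma_{i+1}:=\frac{\sigma_i\lambda_{i+1}}{\lambda_i\omega_i}.$$

For $\gamma=0$, this gives $\lambda_{i+1}=\lambda_i/(1+(1-\epsilon)\lambda_i)$ and $\omega_i=1$.

**Rule B** ($\gamma=0$, $\rho>0$). Take $\tau_i\equiv\tau_0>0$, $\lambda_0=1$, and $L^2:=2\rho/\tau_0$. Update

$$\lambda_{i+1}:=\frac2{1+\sqrt{1+4(\lambda_i^{-2}-\epsilon\lambda_i^{-1})}},\qquad\sigma_{i+1}:=\frac{\lambda_i^2}{2\rho}.$$

**Rule C** ($\gamma,\rho>0$). Take $\lambda_i\equiv\lambda\in(0,1)$, $L^2:=4\gamma\rho(\lambda^{-1}-1)(\lambda^{-1}-\epsilon)$, and

$$\tau_i\equiv\frac{\lambda^2}{2\gamma(1-\lambda)},\qquad\sigma_i\equiv\frac{\lambda^2}{2\rho(1-\lambda)}.$$

Here $\omega_i\equiv\omega:=(1-\lambda)/(1-\epsilon\lambda)<1$.

**Theorem 3.3.** *Choose the parameters by Rule A, B, or C, with $\epsilon\in[0,1)$ and $\delta:=1-\|K\|/L>0$. Then, for any initial points, any saddle point $\hat u$ of (1.1), and all $N\ge1$,*

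$$(1-\epsilon)\Bigl(\sum_{i=0}^{N-1}a_i\Bigr)\mathcal G_{\gamma,\rho}(u^N;\hat u)+\frac{\delta p_N}2\|\zeta^N-\hat x\|^2+\frac{\delta q_{N+1}}2\|\eta^N-\hat y\|^2\le E_1\le E_0.\tag{3.6}$$

*In particular:*

- *(i) If $\gamma=\rho=0$, then $\mathcal G(u^N;\hat u)=O(1/N)$.*
- *(ii) If $\gamma>0=\rho$, then $\mathcal G_{\gamma,0}(u^N;\hat u)$ and $\|\zeta^N-\hat x\|^2$ are $O(1/N^2)$.*
- *(iii) If $\gamma=0<\rho$, then $\mathcal G_{0,\rho}(u^N;\hat u)$ and $\|\eta^N-\hat y\|^2$ are $O(1/N^2)$.*
- *(iv) If $\gamma,\rho>0$, then $\mathcal G_{\gamma,\rho}(u^N;\hat u)$ and $\|z^N-\hat u\|^2$ are $O(\omega^N)$.*

*Proof.* In terms of the weights (3.1), the common rule (3.5) says that

$$s_{i+1}=s_i+(1-\epsilon)a_i.\tag{3.7}$$

Assume for the moment that (3.2) holds. Since $g,f\ge0$ and $s_{i+1}\le s_i+a_i$ for all $i$, (3.4) gives $E_{i+1}\le E_i$. Since also $s_{N+1}\ge s_N\ge(1-\epsilon)\sum_{i<N}a_i$, the bound (3.3) yields (3.6).

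It remains to compute the weights. For each rule we check the first two parts of (3.2), and the equality $p_iq_{i+1}=L^2a_i^2$, which implies the third.

*Rule A.* The step length updates give $\tau_i/\lambda_i=\tau_0/a_i$ and $\sigma_i/\lambda_i=\sigma_0a_i$, while (3.5) gives $\omega_i=\lambda_i/r_i$. Hence

$$p_i=a_i^2/\tau_0,\qquad q_{i+1}=1/\sigma_0,\qquad a_{i+1}^2=a_i^2+2\gamma\tau_0a_i,$$

and (3.2) follows. Let $c\ge0$ solve $2c+c^2=2\gamma\tau_0$. As $a_i\ge1$, we have $a_{i+1}^2\ge(a_i+c)^2$, so $a_i\ge1+ci$. Now (3.6) proves (i) and, since $c>0$ when $\gamma>0$, also (ii).

*Rule B.* The update of $\lambda_i$ solves $\lambda_{i+1}^{-1}(\lambda_{i+1}^{-1}-1)=\lambda_i^{-1}(\lambda_i^{-1}-\epsilon)$, so $\omega_i=\lambda_{i+1}/\lambda_i$ and $a_i=\lambda_i^{-1}$. Hence

$$p_i=1/\tau_0,\qquad q_{i+1}=2\rho a_i^2,\qquad a_{i+1}^2-a_i^2=a_{i+1}-\epsilon a_i\le a_{i+1},$$

and (3.2) follows. Moreover, $a_{i+1}=\frac12+\sqrt{a_i^2-\epsilon a_i+\frac14}\ge a_i+\frac{1-\epsilon}2$. Now (3.6) proves (iii).

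*Rule C.* Here $a_i=\omega^{-i}$, $p_i=2\gamma s_i$, and $q_{i+1}=2\rho s_{i+1}$, with $s_i=(\lambda^{-1}-1)a_i$ and $s_{i+1}=(\lambda^{-1}-\epsilon)a_i$. Thus (3.2) follows from (3.7), and (3.6) proves (iv). ∎

**Remark 3.4 (The original statements).** Claims (i)–(iv) are Theorems 4.5–4.8 of [12], in this order. We have not needed the assumption $y^0\in\operatorname{dom}\partial F^*$, or the restriction $\epsilon\le1/2$ in (iii). Theorem 4.8 of [12] leaves $\lambda_0$ unspecified. Any $\lambda_0\in(0,1]$ is covered: it only affects the first iteration, and we may apply Theorem 3.3 from $(u^1,z^1)$.

**Remark 3.5 (General parameters and constants).** Lemma 3.2 also contains the general estimate [12, Lemma 4.4]. That result assumes $\lambda_0=1$ and testing parameters $\phi_i,\psi_i>0$ with $\psi_i\sigma_i=\phi_i\tau_i$ and $\omega_i\lambda_{i+1}\phi_{i+1}\tau_{i+1}=\lambda_i\phi_i\tau_i$. After scaling to $\phi_0\tau_0=1$, these force

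$$a_i=\lambda_i\phi_i\tau_i,\qquad p_i=\lambda_i^2\phi_i,\qquad q_i=\lambda_i^2\psi_i,\qquad s_i+a_i=\phi_i\tau_i.$$

Its other assumptions then give (3.2) and $s_{i+1}\le s_i+a_i\le s_{i+1}+a_{i+1}$. At a saddle point, $E_i$ is therefore non-increasing, and (3.3) together with (3.4) for $i=N-1$ gives

$$\phi_{N-1}\tau_{N-1}\mathcal G_{\gamma,\rho}(u^N;\hat u)+\frac{\delta p_N}2\|\zeta^N-\hat x\|^2+\frac{\delta q_{N+1}}2\|\eta^N-\hat y\|^2\le E_0.$$

The bound in [12] is $C_0=B_0(z^0-\hat u)+\langle w,y^0-\hat y\rangle$ for $w\in\partial f(y^0)$. We have $E_0\le C_0$, because $s_0=0$, $s_1\le1$, and $0\le f(y^0)\le\langle w,y^0-\hat y\rangle$.

**Remark 3.6 (Forward step).** Suppose $G$ is replaced by $G+S$, with $S$ convex and $\nabla S$ Lipschitz with factor $\ell$, and $S$ is handled by adding $\nabla S(\bar x^i)$ to the primal slope. Define $D$ from $G+S$. In the function $\Phi$ of Lemma 2.1, $S$ then appears linearised at $\bar x$. This does not increase $\Phi(\hat x)$, and it lowers $\Phi(\zeta^+)$ by at most $\frac{\ell\lambda}2\|\zeta^+-\zeta\|^2$. By (3.3), the term $B_i(z^{i+1}-z^i)$ discarded in Lemma 3.2 absorbs the loss if $\tau_i\ell\le\delta$. This is the condition of [12, Remark 4.10].

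## 4 Iterates and partial gaps

Under strong convexity, the theorems of [12] concern the auxiliary variables and the adjusted gap. The same rates hold for the iterates and the Lagrangian gap.

**Corollary 4.1.** *Claims (ii)–(iv) of Theorem 3.3 remain true with $\mathcal G$ in place of $\mathcal G_{\gamma,\rho}$, and with $x^N,y^N,u^N$ in place of $\zeta^N,\eta^N,z^N$.*

*Proof.* By (2.1) and (3.1), $(s_i+a_i)x^{i+1}=s_ix^i+a_i\zeta^{i+1}$. As $s_{i+1}\le s_i+a_i$, the triangle inequality gives

$$s_N\|x^N-\hat x\|\le s_0\|x^0-\hat x\|+\sum_{i=0}^{N-1}a_i\|\zeta^{i+1}-\hat x\|,$$

and likewise

$$s_{N+1}\|y^N-\hat y\|\le s_1\|y^0-\hat y\|+\sum_{i=0}^{N-1}a_{i+1}\|\eta^{i+1}-\hat y\|.$$

By (3.6), the terms of the first sum are bounded in case (ii), and those of the second in case (iii). In both cases $s_N$ grows at least quadratically, so the corresponding distance is $O(1/N)$. In case (iv), the terms of both sums are $O(\omega^{-i/2})$ and $s_N=s_0\omega^{-N}$, so both distances are $O(\omega^{N/2})$. The claims on $\mathcal G$ now follow from the definition of $\mathcal G_{\gamma,\rho}$. ∎

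As noted in [12, Remark 4.9], the unrolling argument requires $\hat u$ to be a solution, and so does not yield partial gap estimates. The inequality (3.4) has no such restriction. We combine it with the boundedness of the iterates, much as is done for increasing averaging weights in [5].

**Corollary 4.2.** *In case (i) of Theorem 3.3, suppose that a saddle point exists and $y^0\in\operatorname{dom}F^*$. For every bounded set $U\subset\operatorname{dom}G\times\operatorname{dom}F^*$ there is a constant $C$ such that*

$$\sup_{\hat u\in U}\mathcal G(u^N;\hat u)\le C/N\qquad(N\ge1).$$

*Proof.* Here $a_i=1$, $s_i=(1-\epsilon)i$, and $B_i=B_0$. We first use (3.6) at a saddle point. It shows that $\{z^i\}$ is bounded. So is $\{u^i\}$, whose components are convex combinations of those of $u^0,z^1,\dots,z^i$. Since $0\le f(y^i)\le\mathcal G(u^i;\hat u)\to0$, the values $F^*(y^i)$ are bounded as well.

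Now let $\hat u\in U$ be arbitrary, and set

$$R_i:=B_0(z^i-\hat u)+(1-\epsilon)\bigl[F^*(y^i)-\langle K\hat x,y^i\rangle\bigr].$$

Then $|R_i|\le R$ for a constant $R$ independent of $i$ and $\hat u$, and (3.4) reads

$$(s_i+1)\,\mathcal G(u^{i+1};\hat u)+R_{i+1}\le s_i\,\mathcal G(u^i;\hat u)+R_i.$$

We claim that $s_i\mathcal G(u^i;\hat u)\le R-R_i$. This holds for $i=0$, as $s_0=0$. If it holds for $i$, then $(s_i+1)\mathcal G(u^{i+1};\hat u)\le R-R_{i+1}$. The right-hand side is non-negative and $0\le s_{i+1}\le s_i+1$, so the claim holds for $i+1$, whatever the sign of the gap. We may thus take $C=2R/(1-\epsilon)$. ∎

## 5 Conclusion

In its auxiliary variables, the IC-PDPS is the PDPS applied to contracted functions, with step lengths $\tau_i/\lambda_i$ and $\sigma_{i+1}/\lambda_{i+1}$. Its non-ergodic rates therefore need only the minimiser inequality (1.2), the usual cancellation of the bilinear terms, and the identity (3.7). The operator framework of [12] also serves to design other methods. We have not tried to replace it in that role.

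## References

1. A. Chambolle and C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", *J. Optim. Theory Appl.* 166 (2015), 968–982.
2. A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011), 120–145.
3. A. Chambolle and T. Pock, On the ergodic convergence rates of a first-order primal-dual algorithm, *Math. Program.* 159 (2016), 253–287.
4. N. Doikov and Yu. Nesterov, Contracting proximal methods for smooth convex optimization, *SIAM J. Optim.* 30 (2020), arXiv:1912.07972.
5. Y. Gao, C. Kroer, and D. Goldfarb, Increasing iterate averaging for solving saddle-point problems, arXiv:1903.10646.
6. B. He and X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, *SIAM J. Imaging Sci.* 5 (2012), 119–149.
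7. X. He, N.-J. Huang, and Y.-P. Fang, Non-ergodic convergence rate of an inertial accelerated primal-dual algorithm for saddle point problems, arXiv:2311.11274.
8. H. Luo, A continuous perspective on the inertial corrected primal-dual proximal splitting, arXiv:2405.14098.
9. H. Luo, Accelerated primal-dual proximal gradient splitting methods for convex-concave saddle-point problems, arXiv:2407.20195.
10. S. Sabach and M. Teboulle, Faster Lagrangian-based methods in convex optimization, arXiv:2010.14314.
11. Q. Tran-Dinh and Y. Zhu, Non-stationary first-order primal-dual algorithms with faster convergence rates, arXiv:1903.05282.
12. T. Valkonen, Inertial, corrected, primal-dual proximal splitting, *SIAM J. Optim.* 30 (2020), 1391–1420. We refer to arXiv:1804.08736, revision of 2020-02-12.
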